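# Uniform Covers Need More Unlabeled Data: Lower Bounds from List Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many unlabeled samples are needed to replace a hypothesis class by a finite list that approximates it under an unknown distribution. A *non-uniform* cover approximates each fixed hypothesis with high probability, and a *uniform* cover approximates all hypotheses at once. Hopkins, Kane, Lovett, and Mahajan separated the two notions by a factor of $\log(1/\alpha)$, at error $\alpha$, when the list must lie inside the class. They conjectured that the separation also holds for improper lists.

We prove this conjecture, using the connection between public-private learning and list learning. The separation holds for *every* VC class that needs any samples: either both kinds of cover can be built from no data, or their sample complexities are $\Theta(1/\alpha)$ and $\Theta(\log(1/\alpha)/\alpha)$. We also show that (1) the known $O(d\log(1/\alpha)/\alpha)$ bound for VC dimension $d$ is optimal, already for halfspaces; (2) for restricted families of distributions the gap can be arbitrarily large; and (3) a non-uniform cover can be made uniform with losses polylogarithmic in $1/\alpha$ and the *dual* VC dimension, where a logarithmic loss is necessary.

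## 1 Introduction

Many learning algorithms begin by making the hypothesis class finite. If the distribution $D$ of the examples is known, one takes an $\alpha$-cover of the class under $D$ and selects among its members [BI91]. If $D$ is unknown, the cover can be built from unlabeled samples. This is the standard use of public data in differentially private (DP) classification: the public sample produces a list, and the private sample selects from it [BNS16, ABM19].

Two guarantees for such a list appear in the literature. For a class of VC dimension $d$, Alon, Bassily, and Moran [ABM19] use $O(d\log(1/\alpha)/\alpha)$ samples to approximate all hypotheses simultaneously. Hopkins, Kane, Lovett, and Mahajan [HKLM22] use only $O(d/\alpha)$ samples to approximate any one hypothesis fixed in advance. They call the results *uniform* and *non-uniform* covers, respectively. The difference matters when a public dataset is released once and the tasks it must support are chosen afterwards.

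It is shown in [HKLM22] that the extra logarithm is necessary for *proper* uniform covers, whose members belong to the class. Their example is the class of singletons, which has improper uniform covers that use no samples. They conjectured that some other construction gives the same separation for improper covers. That is, they conjectured a positive answer to the following question.

> *If the list may contain arbitrary functions, does covering all hypotheses at once still take $\log(1/\alpha)$ times more samples than covering each one?*

A lower bound here has to defeat lists of any size, made of any functions. Ben-David, Bie, Canonne, Kamath, and Singhal [BBCKS23] met this kind of problem in density estimation. They showed that a public sample is useful to a pure DP learner exactly when it determines a finite list of candidates, and they proved a no-free-lunch lemma that is indifferent to the size of the list. We apply their approach to covers of hypothesis classes.

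### 1.1 Our contributions

Write $N(\alpha,\beta)$ and $U(\alpha,\beta)$ for the sample complexities of improper non-uniform and uniform covers, at error $\alpha$ and failure probability $\beta$. Our main result proves the conjecture and identifies all VC classes that witness it.

**Theorem 1.1** (Dichotomy for covers. Informal; see Theorem 4.1)**.** *Let $\mathcal H$ have finite VC dimension. If $\mathcal H$ is learnable under pure DP, then $N=U=0$. Otherwise,*
$$N(\alpha,\beta)=\Theta\!\left(\frac{\log(1/\beta)}{\alpha}\right)\qquad\text{and}\qquad U(\alpha,\beta)=\Theta\!\left(\frac{\log(1/\alpha)+\log(1/\beta)}{\alpha}\right).$$
*The constants in the lower bounds are absolute. Those in the upper bounds depend on the VC dimension.*

The new part is the lower bound on $U$. For fixed $\beta$ it is $(\frac12-o(1))\log(1/\alpha)/\alpha$, and thresholds show that the constant $\frac12$ is best possible. We also determine the worst-case dependence on the dimension.

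**Theorem 1.2** (Optimality of the known uniform cover. Informal; see Theorem 5.1)**.** *For halfspaces in $d$ dimensions,*
$$U(\alpha,\beta)=\Theta\!\left(\frac{d\log(1/\alpha)+\log(1/\beta)}{\alpha}\right).$$

The separation in [HKLM22] is stated in a model where $D$ belongs to a known family and the VC dimension may be infinite. In that model much more than the conjecture is true.

**Theorem 1.3** (Arbitrarily large gaps. Informal; see Corollary 5.4)**.** *There are classes and families of distributions for which $N(\alpha,\frac13)=O(1/\alpha)$, while $U(\alpha,\frac13)$ is finite but exceeds any prescribed function of $1/\alpha$.*

In the other direction, we show that the gap is controlled by the logarithm of the dual VC dimension $d^*$.

**Theorem 1.4** (From non-uniform to uniform covers. Informal; see Theorem 6.1)**.** *For every class and every family of distributions, with $\lambda=\log(d^*/\alpha)$,*
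$$U(\alpha,\tfrac13)\le O(\lambda)\cdot N\big(\Omega(\alpha/\lambda^2),\tfrac13\big).$$

So a bound $N\le \nu/\alpha$ gives $U=O(\nu\lambda^3/\alpha)$. For decision stumps the ratio $U/N$ is $\Theta(\lambda)$ (Theorem 5.3). For comparison, a union bound over a fixed cover costs $O(d\log(1/\alpha))$ repetitions. Theorem 1.4 improves the dependence on the dimension exponentially whenever $d^*$ is polynomial in $d$.

These results have a direct meaning for privacy. Up to constant factors in $\alpha$ and $\beta$, $N$ is the public sample size needed to support one pure DP learning task, and $U$ is the size needed to support all tasks in the class (Theorem 3.1). For classes of infinite Littlestone dimension, the extra logarithm persists under approximate DP (Theorem 5.5).

### 1.2 Technical overview

**Lists and private learners.** Once its public input is fixed, a pure DP learner yields a finite list that approximates the targets on which it succeeds. Conversely, one can select privately from any finite list. With no public data, this equivalence and the minimax theorem give a useful description of classes that are not privately learnable. Each has a *hard prior*: a random distribution and target on which any fixed function almost always does no better than guessing.

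**The lower bound.** We mix about $1/(2\alpha)$ independent draws from a hard prior. A sample that is too small misses one component, by the coupon collector bound. The list is independent of that component, so none of its members predicts the corresponding target. The components need not have disjoint supports, so the argument needs no structural knowledge of the class.

**The upper bound.** We keep track of a small set of hypotheses which, if added to the list, would nearly determine every other hypothesis in the sense of conditional entropy. Initially $\mathrm{poly}(d^*/\alpha)$ hypotheses suffice. Each fresh non-uniform cover halves this number in expectation, at a small additive cost in entropy. After logarithmically many rounds none are needed.

### 1.3 Related work

The closest work is [HKLM22], which introduced non-uniform covers and posed the conjecture in its discussion of notions of coverability. Its proper lower bound also uses coupon collecting. The difference is in what a missed component hides. There it is a single point, which an improper list can handle by hashing. Here it is a whole learning problem that is hard for every list. The best earlier lower bound that we know for improper uniform covers is the $\Omega(1/\alpha)$ bound inherited from semi-private learning [ABM19].

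Our reduction and no-free-lunch lemma are modeled on Proposition 3.5 and Lemma 6.2 of [BBCKS23]. Their reduction takes a maximal packing in total variation distance. Our metric depends on the unknown distribution, so we instead run the learner repeatedly on a dummy dataset. That device is due to Beimel, Nissim, and Stemmer [BNS13], who characterized pure DP learnability by data-independent random lists and showed how to boost such lists. Lemma 4.3 is essentially the minimax dual of their characterization.

Occupancy arguments like the one in Theorem 5.1 are used to prove lower bounds for consistent learners [AO07]. The greedy entropy argument in Section 6 is in the style of Tao's proof of the regularity lemma [Tao06], and the halving step is analogous to random sampling in matroids [Kar98].

Covers built from public data are also used for private query release [BCM+20]. That application needs a map from each hypothesis to its approximant. Our lower bounds hold even though no such map is required.

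### 1.4 Limitations

**Exponent of the logarithm.** Theorem 1.4 and the example of stumps leave the worst-case overhead between $\lambda$ and $\lambda^3$. We do not determine the exponent.

**Size of the lists.** We count only unlabeled samples. The lists in Theorem 1.4 are very large, and the construction is not efficient.

**Domains.** We work over countable domains to avoid measurability assumptions. The lower bounds use finitely supported distributions, so they also apply to, for example, halfspaces over $\mathbb R^d$.

## 2 Preliminaries

### 2.1 Notation

Throughout, $\mathcal X$ is countable, $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, and $\log$ is the natural logarithm. For a distribution $D$ on $\mathcal X$, functions $f,g:\mathcal X\to[0,1]$, and a finite list $L$, let
$$\rho_D(f,g)=\mathbb E_{X\sim D}|f(X)-g(X)|,\qquad \operatorname{dist}_D(g,L)=\min_{f\in L}\rho_D(f,g).$$
A list $L$ is an *$\alpha$-cover* under $D$ if $\operatorname{dist}_D(h,L)\le\alpha$ for all $h\in\mathcal H$. For a finite family $F$ of Boolean functions, $\operatorname{Bool}(F)$ is the set of all their Boolean combinations. It has at most $2^{2^{|F|}}$ members.

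The *dual VC dimension* of $\mathcal H$ is the largest $r$ for which some $h_1,\dots,h_r\in\mathcal H$ make $x\mapsto(h_1(x),\dots,h_r(x))$ onto $\{0,1\}^r$. A *threshold* is a function $\mathbf 1[x\le t]$.

### 2.2 Covers from samples

An *$(m,\ell)$-list algorithm* is a randomized map $\mathcal L$ from $\mathcal X^m$ to lists of at most $\ell$ functions $\mathcal X\to\{0,1\}$. These functions need not lie in $\mathcal H$.

**Definition 2.1** (Uniform and non-uniform covers [HKLM22])**.** Let $\mathcal D$ be a family of distributions on $\mathcal X$. A list algorithm builds a *non-uniform $(\alpha,\beta)$-cover* if
$$\Pr_{\mathbf X\sim D^m}\{\operatorname{dist}_D(h,\mathcal L(\mathbf X))\le\alpha\}\ge1-\beta\quad\text{for all }D\in\mathcal D,\ h\in\mathcal H.$$
It builds a *uniform $(\alpha,\beta)$-cover* if
$$\Pr_{\mathbf X\sim D^m}\{\operatorname{dist}_D(h,\mathcal L(\mathbf X))\le\alpha\text{ for all }h\in\mathcal H\}\ge1-\beta\quad\text{for all }D\in\mathcal D.$$
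The probabilities include the coins of $\mathcal L$. We write $N(\alpha,\beta)$ and $U(\alpha,\beta)$ for the least $m$ for which the respective algorithm exists with some finite $\ell$. Unless stated otherwise, $\mathcal D$ consists of all distributions.

The bound $\ell$ may depend arbitrarily on $\mathcal H,\mathcal D,\alpha,\beta$, but not on the sample. Some such bound is needed for the question to be meaningful. Without it, for $\mathcal X=\mathbb N$, one could list all functions that vanish beyond the largest sample point.

**Fact 2.2** ([HKLM22], using [Han16], and [ABM19], respectively)**.** *If $\mathcal H$ has VC dimension $d$, then for $\alpha,\beta\le\frac12$,*
$$N(\alpha,\beta)=O\!\left(\frac{d+\log(1/\beta)}{\alpha}\right),\qquad U(\alpha,\beta)=O\!\left(\frac{d\log(1/\alpha)+\log(1/\beta)}{\alpha}\right).$$

**Fact 2.3** ([Hau95])**.** *For all $d$ and $a>0$ there is a finite $K(d,a)$ such that every class of VC dimension $d$ contains, under every distribution, an $a$-cover of size at most $K(d,a)$.*

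**Fact 2.4** (Boosting [FS97])**.** *Let $D$ be finitely supported, let $h$ be Boolean, and let $a,\kappa\in(0,\frac12)$. There is a procedure with $\lceil\log(1/a)/(2\kappa^2)\rceil$ rounds that, in round $i$, names a distribution $D_i$ on the support of $D$ and receives a Boolean function $f_i$. The distribution $D_i$ depends only on $D$, $h$ and the earlier answers. If $\rho_{D_i}(f_i,h)\le\frac12-\kappa$ in every round, then some Boolean combination of the $f_i$ is within $a$ of $h$ under $D$.*

### 2.3 Privacy

An algorithm $A$ is *$(\varepsilon,\delta)$-DP* if $\Pr\{A(S)\in E\}\le e^\varepsilon\Pr\{A(S')\in E\}+\delta$ for all events $E$ and all datasets $S,S'$ differing in one entry. When $\delta=0$ it is *$\varepsilon$-DP*, or *pure DP*. An *example from $(D,h)$* is a pair $(X,h(X))$ with $X\sim D$.

We call $\mathcal H$ *pure DP learnable* if, for all $\alpha,\varepsilon>0$, some $\varepsilon$-DP algorithm with finitely many examples achieves error at most $\alpha$ with probability at least $0.99$, for every $D$ and every $h\in\mathcal H$.

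**Fact 2.5** (Private selection [KLNRS11])**.** *For all $\ell$ and $a,b,\varepsilon>0$ there is an $n$ with the following property. For every list $L$ of at most $\ell$ Boolean functions, an $\varepsilon$-DP algorithm with $n$ examples from any $(D,h)$ outputs $f\in L$ with $\rho_D(f,h)\le\operatorname{dist}_D(h,L)+a$, with probability at least $1-b$.*

**Fact 2.6** ([ALMM19])**.** *There is a $c_0>0$ such that for every $n\ge2$ and all sufficiently large $M$, no $(0.1,\,c_0/(n^2\log n))$-DP algorithm with $n$ examples learns thresholds on $[M]$, under every distribution, to error $\frac1{16}$ with probability $\frac{15}{16}$. Moreover, a class of infinite Littlestone dimension contains a copy of the thresholds on $[M]$ for every $M$.*

In particular, thresholds on $\mathbb N$ are not pure DP learnable.

### 2.4 Public-private learning

A *public-private learner* $A$ receives an unlabeled public sample $\tilde{\mathbf x}\in\mathcal X^m$ and $n$ private labeled examples. For each $\tilde{\mathbf x}$, the algorithm $A(\tilde{\mathbf x},\cdot)$ must be differentially private.

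**Definition 2.7** (Single-task and reusable learners)**.** A public sample $\tilde{\mathbf x}$ *serves* $(D,h)$ at error $\alpha$ if $A(\tilde{\mathbf x},\cdot)$, given $n$ examples from $(D,h)$, has error at most $\alpha$ with probability at least $0.99$.

- The learner is *$(\alpha,\beta)$-single-task* if, for all $D\in\mathcal D$ and $h\in\mathcal H$, a sample from $D^m$ serves $(D,h)$ with probability at least $1-\beta$.
- It is *$(\alpha,\beta)$-reusable* if, for all $D\in\mathcal D$, with probability at least $1-\beta$ a sample from $D^m$ serves $(D,h)$ for every $h\in\mathcal H$.

A reusable learner remains accurate when the target is chosen after the public sample is seen.

## 3 The connection to public-private learning

Fix $\varepsilon>0$. Let $M_{\rm one}(\alpha,\beta)$ and $M_{\rm all}(\alpha,\beta)$ be the least public sample sizes of single-task and reusable $\varepsilon$-DP learners, allowing any finite number of private examples.

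**Theorem 3.1** (Equivalence of covers and public-private learning)**.** *If $\mathcal H$ has finite VC dimension $d$, then for $\alpha,\beta\in(0,\frac12)$,*
$$N(2\alpha,2\beta)\le M_{\rm one}(\alpha,\beta)\le N\big(\tfrac\alpha2,\tfrac\beta{200}\big),\qquad U(2\alpha,2\beta)\le M_{\rm all}(\alpha,\beta)\le U\big(\tfrac\alpha2,\tfrac\beta{200}\big).$$

The two directions are Propositions 3.2 and 3.3.

### 3.1 Covers imply public-private learning

**Proposition 3.2.** *An algorithm for uniform $(\frac\alpha2,\frac\beta{200})$-covers gives an $(\alpha,\beta)$-reusable learner with the same $m$. An algorithm for non-uniform covers likewise gives a single-task learner.*

*Proof.* Build the list from the public sample, and apply Fact 2.5 with $a=\alpha/2$ and $b=1/200$. By Markov's inequality, for all but a $\beta$ fraction of public samples, the list algorithm fails with conditional probability at most $1/200$. Each such sample serves every target in the uniform case, and the given target in the non-uniform case. ∎

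### 3.2 Public-private learning implies covers

**Proposition 3.3.** *An $(\alpha,\beta)$-reusable $\varepsilon$-DP learner gives an algorithm for uniform $(2\alpha,2\beta)$-covers with the same $m$. A single-task learner likewise gives non-uniform covers.*

*Proof.* Let $K=K(d,\alpha)$, and fix any labeled dataset $S_0$ of size $n$. On input $\tilde{\mathbf x}$, list the outputs of $\lceil2e^{\varepsilon n}\log(K/\beta)\rceil$ independent runs of $A(\tilde{\mathbf x},S_0)$.

Changing the entries one at a time shows that
$$\Pr\{A(\tilde{\mathbf x},S_0)\in E\}\ge e^{-\varepsilon n}\Pr\{A(\tilde{\mathbf x},S)\in E\}$$
for every dataset $S$ and event $E$. Suppose $\tilde{\mathbf x}$ serves $(D,h)$. Averaging over $S$ shows that each run is within $\alpha$ of $h$ with probability at least $e^{-\varepsilon n}/2$. So all runs miss $h$ with probability at most $\beta/K$. This proves the non-uniform statement.

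For the uniform statement, take a union bound over an $\alpha$-cover of size at most $K$ inside $\mathcal H$, and use the triangle inequality. ∎

## 4 Lower bounds

We now prove the conjecture.

**Theorem 4.1** (Dichotomy for covers)**.** *Let $\mathcal H$ have finite VC dimension $d$.*

1. *If $\mathcal H$ is pure DP learnable, then $N(\alpha,\beta)=U(\alpha,\beta)=0$ for all $\alpha,\beta\in(0,1)$.*
2. *Otherwise, for $\alpha<\frac14$, $\beta\le\frac12$ and $k=\lceil\frac1{2\alpha}\rceil-1$,*
$$N(\alpha,\beta)\ge(k-1)\log\frac1\beta\qquad\text{and}\qquad U(\alpha,\beta)\ge(k-1)\log\frac{k}{2\beta}.$$

Here $k\ge2$ and $k-1\ge1/(6\alpha)$, so Theorem 1.1 follows from this and Fact 2.2. The proof has three steps.

1. A class that is not pure DP learnable has hard priors (Lemma 4.3).
2. No list can predict a hard component that the sample missed (Lemma 4.4).
3. A small sample misses some component (Claim 4.5).

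**Definition 4.2** (Hard prior)**.** A *prior* is a finitely supported law of a pair $(D,h)$, where $D$ is finitely supported and $h\in\mathcal H$. It is *$(\kappa,\gamma)$-hard* if every $f:\mathcal X\to[0,1]$ satisfies
$$\Pr_{(D,h)}\{\rho_D(f,h)\le\tfrac12-\kappa\}\le\gamma.$$

**Lemma 4.3.** *If $\mathcal H$ has finite VC dimension $d$ and is not pure DP learnable, then it has a $(\kappa,\gamma)$-hard prior for all $\kappa\in(0,\frac12)$ and $\gamma\in(0,1)$.*

*Proof.* Suppose that for some $\kappa,\gamma$ there is none. We construct uniform covers from no samples. By Proposition 3.2, this contradicts the assumption on $\mathcal H$.

*Rounding.* Given a prior, take $f$ that violates Definition 4.2. Let $f_u=\mathbf 1[f>u]$, with $u$ uniform in $[0,1]$. Since $h$ is Boolean, $\mathbb E_u\,\rho_D(f_u,h)=\rho_D(f,h)$. When this is at most $\frac12-\kappa$, Markov's inequality gives
$$\Pr_u\{\rho_D(f_u,h)>\tfrac12-\tfrac\kappa2\}\le\frac{1-2\kappa}{1-\kappa}\le1-\kappa.$$
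Hence, for every prior, some Boolean function lies in
$$C_{D,h}=\{g\in\{0,1\}^{\mathcal X}:\rho_D(g,h)\le\tfrac12-\tfrac\kappa2\}$$
with probability at least $\kappa\gamma$.

*Minimax.* Consider finitely many pairs $(D,h)$ with finitely supported $D$. Only finitely many values of $g$ matter for them. By the minimax theorem, some probability measure $\sigma$ on $\{0,1\}^{\mathcal X}$ has $\sigma(C_{D,h})\ge\kappa\gamma$ for each of these pairs.

Each $C_{D,h}$ is clopen in the compact metrizable space $\{0,1\}^{\mathcal X}$. Each constraint therefore defines a closed subset of the weakly compact space of probability measures. By the finite intersection property, a single $\sigma$ satisfies the constraints for all such pairs.

*Boosting.* Fix $\alpha,\beta\in(0,1)$. Let $R$ be the number of rounds in Fact 2.4 for advantage $\kappa/2$ and error $\alpha/4$. Let $K=K(d,\alpha/2)$, and choose $s$ with $KR(1-\kappa\gamma)^s\le\beta$. Draw $R$ batches of $s$ independent functions from $\sigma$, and output all Boolean combinations of these $Rs$ functions.

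Given $D$, fix an $\alpha/2$-cover inside $\mathcal H$ of size at most $K$, and a finitely supported $D'$ within total variation distance $\alpha/4$ of $D$. For each $h$ in the cover, run boosting on $(D',h)$, answering round $i$ from batch $i$. The distribution named in that round is independent of the batch. So the batch lacks a valid answer with probability at most $(1-\kappa\gamma)^s$.

With probability at least $1-\beta$, all rounds succeed for all $h$ in the cover. Every member of $\mathcal H$ is then within $\frac\alpha2+\frac\alpha4+\frac\alpha4=\alpha$ of the output. ∎

We state the next lemma on a product domain $\mathcal X^p$, for use in Section 5. Theorem 4.1 needs only $p=1$.

**The mixture experiment.** Let $p\ge1$ and $k\ge2$. For $i\in[p]$ and $j\in[k]$, independently draw $(D_{ij},h_{ij})$ from a $(\kappa,\gamma)$-hard prior, which may depend on $(i,j)$. Set
$$D=\bigotimes_{i=1}^p\Big(\frac1k\sum_{j=1}^kD_{ij}\Big).$$
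Generate $m$ samples from $D$ as follows. For each sample and each coordinate $i$, choose an index $j$ uniformly, and draw the coordinate from $D_{ij}$. Call $(i,j)$ *missed* if it is never chosen.

For $f:\mathcal X^p\to\{0,1\}$, let $\operatorname{err}_{ij}(f)$ be the probability that $f(X)\ne h_{ij}(X_i)$, when $X_i\sim D_{ij}$ and the other coordinates are drawn independently as in $D$.

**Lemma 4.4** (No free lunch on missed components)**.** *Run any $(m,\ell)$-list algorithm on this sample. With probability at least $1-pk\ell\gamma$, every $f$ in its list and every missed $(i,j)$ satisfy $\operatorname{err}_{ij}(f)>\frac12-\kappa$.*

*Proof.* Fix $(i,j)$, and condition on any outcome of the index choices in which it is missed. The sample, the list and all other pairs are then jointly independent of $(D_{ij},h_{ij})$, which still has its prior law. Condition on them too.

For $f$ in the list, let $\bar f(x)$ be the mean of $f(X)$ when $X_i=x$ and the other coordinates are drawn as in $D$. This is now a fixed function $\mathcal X\to[0,1]$, and $\operatorname{err}_{ij}(f)=\rho_{D_{ij}}(\bar f,h_{ij})$. By hardness, this is at most $\frac12-\kappa$ with probability at most $\gamma$. Take a union bound over $f$ and $(i,j)$. ∎

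**Claim 4.5.** *Let $Z$ be the number of missed pairs, and let $\mu=\mathbb EZ$. Then*
$$\mu\ge pk\,e^{-m/(k-1)},\qquad \operatorname{Var}Z\le\mu,\qquad \Pr\{Z\ge1\}\ge\frac{\mu}{1+\mu}.$$

*Proof.* Each pair is missed with probability $(1-1/k)^m\ge e^{-m/(k-1)}$. These events are independent for different $i$. For the same $i$ they are pairwise nonpositively correlated, since $(1-2/k)^m\le(1-1/k)^{2m}$. This gives the variance bound. Finally, Cauchy–Schwarz gives $\Pr\{Z\ge1\}\ge\mu^2/\mathbb EZ^2\ge\mu^2/(\mu^2+\mu)$. ∎

**Proposition 4.6.** *Suppose $\mathcal H$ has finite VC dimension and is not pure DP learnable. Let $\alpha,\beta,k$ be as in Theorem 4.1(2). Then the class $\{x\mapsto h(x_i):h\in\mathcal H,\ i\in[p]\}$ on $\mathcal X^p$ satisfies*
$$N(\alpha,\beta)\ge(k-1)\log\frac1\beta\qquad\text{and}\qquad U(\alpha,\beta)\ge(k-1)\log\frac{pk}{2\beta}.$$

*Proof.* Fix an $(m,\ell)$-list algorithm. Put $\kappa=\frac12-k\alpha$, which lies in $(0,\frac12)$, and run the mixture experiment with priors from Lemma 4.3. On the event of Lemma 4.4, for every missed $(i,j)$, the hypothesis $x\mapsto h_{ij}(x_i)$ has distance at least
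$$\frac{\operatorname{err}_{ij}(f)}k>\frac{1/2-\kappa}{k}=\alpha$$
under $D$ from every $f$ in the list.

Suppose the algorithm builds uniform covers. Averaging its guarantee over $D$ gives $\beta\ge\Pr\{Z\ge1\}-pk\ell\gamma$. Neither $\ell$ nor the law of $Z$ depends on $\gamma$, so we may let $\gamma\to0$. Claim 4.5 then gives
$$pk\,e^{-m/(k-1)}\le\mu\le\frac\beta{1-\beta}\le2\beta,$$
which is the bound on $U$.

Suppose instead that it builds non-uniform covers. The target $x\mapsto h_{11}(x_1)$ is determined before the sample is drawn. The same reasoning gives $\beta\ge\Pr\{(1,1)\text{ is missed}\}\ge e^{-m/(k-1)}$. ∎

*Proof of Theorem 4.1.* A pure DP learner is a reusable learner with $m=0$, so part 1 follows from Proposition 3.3. Part 2 is Proposition 4.6 with $p=1$. ∎

## 5 Applications

### 5.1 Uniform covers of halfspaces

When one hypothesis can combine several missed components, the dimension multiplies the logarithm.

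**Theorem 5.1.** *For halfspaces over $\mathbb Q^d$, $\alpha\le\frac1{200}$ and $\beta\le\frac12$,*
$$U(\alpha,\beta)=\Theta\!\left(\frac{d\log(1/\alpha)+\log(1/\beta)}{\alpha}\right),$$
*with absolute constants.*

*Proof.* The upper bound is Fact 2.2. Halfspaces contain the thresholds on $\mathbb N$, so Theorem 4.1 gives the term $\log(1/\beta)/\alpha$ and settles $d=1$.

Let $d\ge2$ and $r=\lfloor d/2\rfloor$. On the points $(x,x^2,\dots,x^d)$ with $x\in\mathbb N$, halfspaces realize the positivity set of every polynomial of degree at most $d$. These sets include all unions of at most $r$ intervals. So it suffices to prove a lower bound for such unions.

Set $k=\lfloor r/(4\alpha)\rfloor$. Take a $(\frac14,\gamma)$-hard prior for thresholds, and choose $M$ so that all its distributions are supported in $[M]$. Translating it to the blocks $(j-1)M+[M]$, for $j\in[k]$, gives $k$ hard priors. Run the mixture experiment with these priors and $p=1$.

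On its own block, each $h_{1j}$ is the indicator of a possibly empty interval. If $r$ blocks are missed, a single union of at most $r$ intervals agrees with the corresponding $h_{1j}$ on each of them. On the event of Lemma 4.4, its distance from the list exceeds $r/(4k)\ge\alpha$. Letting $\gamma\to0$, we conclude that an algorithm for uniform covers must have $\Pr\{Z\ge r\}\le\beta\le\frac12$.

If $\mu\ge16r$, Chebyshev's inequality gives
$$\Pr\{Z<r\}\le\Pr\{|Z-\mu|\ge\mu/2\}\le4/\mu\le\tfrac14,$$
a contradiction. Hence $\mu<16r$. Since $k-1\ge r/(5\alpha)$, Claim 4.5 gives
$$m\ge(k-1)\log\frac{k}{16r}\ge\frac r{5\alpha}\log\frac1{80\alpha}.\qquad∎$$

### 5.2 Thresholds and decision stumps

We first give an explicit list for thresholds of a single statistic.

**Lemma 5.2.** *Let $\phi:\mathcal X\to\mathbb N\cup\{\infty\}$ and $\alpha<\frac12$. Given $X_1,\dots,X_m\sim D$, list the two constants and the functions $\mathbf 1[\phi\le\phi(X_i)]$ and $\mathbf 1[\phi<\phi(X_i)]$ for $i\in[m]$.*

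1. *For each $t\in\mathbb N$, the list is farther than $\alpha$ from $\mathbf 1[\phi\le t]$ with probability at most $e^{-2\alpha m}$.*
2. *This happens for some $t\in\mathbb N$ with probability at most $(m+1)e^{-2\alpha m}$.*

*Proof.* Let $F$ be the distribution function of $\phi(X)$. We may write $\phi(X_i)=\min\{s:F(s)\ge V_i\}$, with $V_i$ independent and uniform in $(0,1)$. Let $h=\mathbf 1[\phi\le t]$ and $u=F(t)$.

If $V_i\le u$, then $\phi(X_i)\le t$, and $\mathbf 1[\phi\le\phi(X_i)]$ is within $u-V_i$ of $h$. If $V_i>u$, then $\phi(X_i)>t$, and $\mathbf 1[\phi<\phi(X_i)]$ is within $V_i-u$ of $h$. The constants are at distances $u$ and $1-u$. Thus the distance from $h$ to the list is at most the distance from $u$ to $\{0,1,V_1,\dots,V_m\}$.

For fixed $u$, this exceeds $\alpha$ with probability at most $(1-2\alpha)^m$. If it exceeds $\alpha$ for some $u$, then one of the $m+1$ spacings of the $V_i$ exceeds $2\alpha$. Each spacing does so with probability $(1-2\alpha)^m$. ∎

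*Decision stumps* on $\mathbb N^p$ are the functions $\mathbf 1[x_i\le t]$. Their dual VC dimension is $p$: stumps on distinct coordinates realize all patterns, while two stumps on one coordinate are nested.

**Theorem 5.3.** *For decision stumps on $\mathbb N^p$, $\alpha<\frac14$ and $\beta\le\frac12$,*
$$N(\alpha,\beta)=\Theta\!\left(\frac{\log(1/\beta)}{\alpha}\right)\qquad\text{and}\qquad U(\alpha,\beta)=\Theta\!\left(\frac{\log(p/(\alpha\beta))}{\alpha}\right),$$
*with absolute constants. For fixed $p$ and $\beta$, as $\alpha\to0$, we have $U(\alpha,\beta)=(\frac12+o(1))\log(1/\alpha)/\alpha$.*

*Proof.* The lower bounds are Proposition 4.6 applied to thresholds.

For the upper bounds, take the union of the lists of Lemma 5.2 over the $p$ coordinates. Part 1 gives $N\le\lceil\log(1/\beta)/(2\alpha)\rceil$. By part 2, the cover is uniform once $p(m+1)e^{-2\alpha m}\le\beta$. With $\Lambda=\log(p/(\alpha\beta))>2$, this holds for $m=\lceil(\Lambda+2\log\Lambda)/(2\alpha)\rceil$, because $\alpha(m+1)\le\Lambda^2$. ∎

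The case $p=1$ shows that the leading constant in Theorem 4.1 cannot be improved.

### 5.3 Families of distributions

**Corollary 5.4.** *For every nonincreasing $\Gamma:(0,\frac1{10}]\to[1,\infty)$ there are $\mathcal X,\mathcal H,\mathcal D$ such that, for all $\alpha\le\frac1{10}$ and $\beta\le\frac12$,*
$$N(\alpha,\beta)\le\left\lceil\frac{\log(1/\beta)}{2\alpha}\right\rceil\qquad\text{and}\qquad\Gamma(\alpha)\le U(\alpha,\beta)<\infty.$$

*Proof.* For $s\ge1$, let $p_s=\lceil\exp\Gamma(2^{-s-1}/5)\rceil$ and $\mathcal X_s=\mathbb N^{p_s}$. Let $\mathcal X$ be the disjoint union of these sets and a point $\bot$. A hypothesis is a stump on one $\mathcal X_s$, extended by zero. The family $\mathcal D$ consists of the distributions that, for some $s$, put mass $2^{-s}$ on $\mathcal X_s$ and the rest on $\bot$.

If $2^{-s}\le\alpha$, the constant zero is within $\alpha$ of every stump on $\mathcal X_s$. Only finitely many other pairs $(s,i)$ remain. For each, apply Lemma 5.2 to the statistic that equals $x_i$ on $\mathcal X_s$ and $\infty$ elsewhere. The union of these lists gives the bound on $N$ and shows that $U$ is finite.

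For the lower bound, let $s$ be the largest integer with $\alpha\le2^{-s}/5$. Given samples from a distribution on $\mathcal X_s$, replace each by $\bot$ independently with probability $1-2^{-s}$. A uniform $\alpha$-cover for the resulting distribution restricts to a uniform $\frac15$-cover of the stumps on $\mathcal X_s$. Proposition 4.6 at error $\frac15$, where $k=2$, gives
$$U(\alpha,\beta)\ge\log p_s\ge\Gamma(2^{-s-1}/5)\ge\Gamma(\alpha).\qquad∎$$

### 5.4 Reusable public data under approximate privacy

Theorem 3.1 transfers the bounds for VC classes to pure DP learners. Under approximate DP, classes of finite Littlestone dimension need no public data [BLM20]. All other classes still pay the logarithm.

**Theorem 5.5.** *Let $\mathcal H$ have infinite Littlestone dimension, let $\alpha\le\frac1{32}$, and let $k=\lfloor1/(16\alpha)\rfloor$. Suppose $A$ is $(\alpha,0.01)$-reusable and is $(0.1,\,c_0/(n^2\log n))$-DP in its $n\ge2$ private examples. Then $A$ uses $m\ge(k-1)\log(k/99)$ public samples.*

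*Proof.* Suppose $m$ is smaller. By Claim 4.5, $m$ uniform indices in $[k]$ miss some value with probability at least $0.99$. Take $M$ as in Fact 2.6. Restrict $\mathcal H$ to a copy of the thresholds on $[kM]$, divided into $k$ blocks of length $M$.

For any prior $\pi$ for thresholds on $[M]$, define a learner $B_\pi$ that uses no public data.

1. Draw $m$ uniform indices. If no block is missed, output zero. Otherwise let $j$ be the first missed block.
2. For each other block, draw a pair from $\pi$ and translate it to that block. Generate a public sample from these pairs according to the indices.
3. For each input example, choose a uniform block $i$. If $i=j$, translate the example to block $j$. Otherwise replace it by a fresh point from the distribution on block $i$, labeled $\mathbf 1[i<j]$.
4. Run $A$ on these data, and return its output restricted to block $j$.

Each input example affects at most one private example of $A$. So $B_\pi$ has the same privacy guarantee as $A$.

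Now draw the input pair from $\pi$. Conditionally on the indices, the pairs on the $k$ blocks are independent draws from $\pi$. (If no block is missed, draw all $k$ from $\pi$ for the analysis.) The public sample is therefore distributed as a sample from their uniform mixture $D$. Given the pairs, the indices and the public sample, the simulated private examples are independent draws from $D$ labeled by a single threshold.

With probability at least $0.98$, some block is missed and the public sample serves every threshold. In that case, with probability at least $0.99$, the error under $D$ is at most $\alpha$. The error on block $j$ is then at most $k\alpha\le\frac1{16}$. So $B_\pi$ succeeds with probability at least $0.97$ on average over $\pi$.

The private algorithms with these finite input and output spaces form a compact convex set, and the success probability on each pair is linear in the algorithm. By minimax, every finite set of pairs has a private algorithm that succeeds on each of them with probability at least $0.97$. By compactness, one algorithm does so on all pairs. This contradicts Fact 2.6. ∎

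## 6 Uniform covers when the dual VC dimension is finite

Theorem 5.3 shows that uniformity can cost a factor of $\log(d^*/\alpha)$. We now give a general conversion whose losses are polynomial in this quantity. Let $\psi(a)=-a\log_2a-(1-a)\log_2(1-a)$ be the binary entropy function.

**Theorem 6.1.** *Let $\mathcal H$ have dual VC dimension at most $d^*$, where $1\le d^*<\infty$. Let $\mathcal D$ be any family of distributions, and let $\alpha,\beta\in(0,\frac12]$. Put*
$$t=\left\lceil\log_2\frac{4(d^*)^2}{\alpha^2\beta}\right\rceil,$$
*and let $a\in(0,\frac12)$ solve $\psi(a)=\alpha/(6t)$, so that $a=\Theta\big(\alpha/(t\log(t/\alpha))\big)$. Then*
$$U(\alpha,\beta)\le t\cdot N(a,\tfrac13).$$

The algorithm builds $t$ independent non-uniform $(a,\frac13)$-covers $L_1,\dots,L_t$ and outputs $\operatorname{Bool}(L_1\cup\dots\cup L_t)$. The size of this list is bounded independently of the sample.

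For the analysis, fix $D\in\mathcal D$ and let $X\sim D$. For finite families $F,G$ of Boolean functions, let $\operatorname{Ent}(G\mid F)$ be the conditional Shannon entropy, in bits, of $(g(X))_{g\in G}$ given $(f(X))_{f\in F}$. We use two standard inequalities:
$$\operatorname{dist}_D(h,\operatorname{Bool}(F))\le\tfrac12\operatorname{Ent}(h\mid F),\tag{1}$$
$$\operatorname{dist}_D(h,F)\le a\ \Longrightarrow\ \operatorname{Ent}(h\mid F)\le\psi(a).\tag{2}$$
For (1), predict the likelier value of $h$ given $F$, and use $\min(q,1-q)\le\psi(q)/2$. Implication (2) is Fano's inequality.

**Definition 6.2.** A finite set $G\subseteq\mathcal H$ is a *$\tau$-complement* of $F$ if $\operatorname{Ent}(h\mid F\cup G)\le\tau$ for every $h\in\mathcal H$.

Complements depend on $D$ and are used only in the analysis.

**Lemma 6.3** (Small complements exist)**.** *For $\tau>0$, the empty family has a $\tau$-complement of size at most $(2d^*/\tau)^2$.*

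*Proof.* Choose $h_1,h_2,\ldots\in\mathcal H$ with $\operatorname{Ent}(h_i\mid h_1,\dots,h_{i-1})>\tau$ for as long as possible. By Sauer's lemma for the dual class, $(h_1(X),\dots,h_T(X))$ takes at most $(T+1)^{d^*}$ values. After $T$ steps, the chain rule gives
$$\tau T\le d^*\log_2(T+1)\le2d^*\sqrt T.$$
So the process stops with $T\le(2d^*/\tau)^2$. The chosen functions then form a $\tau$-complement. ∎

The next lemma is the main step. One might try to write each hypothesis as a Boolean combination of a complement and substitute approximations for its members, but this adds up all their errors. Instead, we charge the total error to the *size* of a new complement.

**Lemma 6.4** (Shrinking a complement)**.** *Let $G$ be a $\tau$-complement of $F$, let $L$ be a finite family, and let $\eta>0$. Put $B=\{g\in G:\operatorname{Ent}(g\mid L)>\eta\}$. Then $F\cup L$ has a $(\tau+6\eta)$-complement of size at most $|B|+|G|/6$.*

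*Proof.* Choose $h_1,h_2,\ldots\in\mathcal H$ with
$$\operatorname{Ent}(h_i\mid F\cup L\cup B\cup\{h_1,\dots,h_{i-1}\})>\tau+6\eta$$
for as long as possible. After $r$ steps,
$$\begin{aligned}
r(\tau+6\eta)&\le\operatorname{Ent}(h_1,\dots,h_r\mid F\cup L\cup B)\\
&\le\operatorname{Ent}(G\setminus B\mid F\cup L\cup B)+\operatorname{Ent}(h_1,\dots,h_r\mid F\cup L\cup G)\\
&\le\sum_{g\in G\setminus B}\operatorname{Ent}(g\mid L)+\sum_{i=1}^r\operatorname{Ent}(h_i\mid F\cup G)\\
&\le\eta|G|+r\tau.
\end{aligned}$$
The first two lines use the chain rule. The third uses subadditivity and the fact that conditioning does not increase entropy. Hence the process stops with $r\le|G|/6$, and $B\cup\{h_1,\dots,h_r\}$ is the required complement. ∎

*Proof of Theorem 6.1.* Let $\eta=\psi(a)=\alpha/(6t)$ and $F_j=L_1\cup\dots\cup L_j$. Let $G_0$ be the $\alpha$-complement from Lemma 6.3. Obtain $G_j$ by applying Lemma 6.4 to $G_{j-1}$, $F_{j-1}$ and $L_j$. Then $G_j$ is an $(\alpha+6j\eta)$-complement of $F_j$.

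These choices can be made measurably. The space $(\mathcal H,\rho_D)$ is separable, and $\operatorname{Ent}(h\mid F)$ is continuous in $h$. So each greedy step can take the first eligible member of a fixed countable dense subset.

The set $G_{j-1}$ depends only on $D$ and the earlier lists, so it is independent of $L_j$. By the non-uniform guarantee and (2), each of its members falls in $B$ with probability at most $\frac13$. Therefore
$$\mathbb E\big[\,|G_j|\ \big|\ L_1,\dots,L_{j-1}\big]\le\Big(\frac13+\frac16\Big)|G_{j-1}|=\frac12|G_{j-1}|.$$
It follows that
$$\Pr\{G_t\ne\emptyset\}\le\mathbb E|G_t|\le2^{-t}(2d^*/\alpha)^2\le\beta.$$
When $G_t$ is empty, every $h\in\mathcal H$ has $\operatorname{Ent}(h\mid F_t)\le\alpha+6t\eta=2\alpha$. By (1), $\operatorname{Bool}(F_t)$ is then an $\alpha$-cover. ∎
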